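\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theor}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{predl}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}

\title{A dichotomy for preliminary estimators\\ in regression with a monotone link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\it Summary:}
A one-step estimator needs a preliminary estimator. We determine how accurate the latter can be, uniformly over designs, in the model $X_i=\psi(\ip{b_i}{\theta})+\varepsilon_i$, $\theta\in\R^d$. Here $\psi$ is any affine rescaling, bounded by $1$, of a known nonconstant monotone function $\varphi$, and the coordinates of $b_i$ and $\theta$ have $O(\log n)$ digits. Up to powers of $d$ and $\log n$, the optimal rate of prediction is $n^{-1/2}$ if $\varphi$ is quasisymmetric and $n^{-1/4}$ otherwise. This holds among all estimators when the errors are only known to be uncorrelated with unit variance. If Learning With Errors is hard, it also holds among polynomial-time estimators when the errors are independent and standard normal, although least squares then has rate $n^{-1/2}$ for every $\varphi$. Iterated weighted $M$-estimators attain both rates in polynomial time. For fractional-linear regression with normal errors and denominators in $[1,\kappa]$, under the same hardness assumption, polynomial time costs a factor $\kappa^{1+o(1)}$ in the risk, up to powers of $d$ and $\log n$.

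\section{Introduction}

{\bf 1.1.} Let the observations have the form
\begin{equation}\label{model}
X_i=f_i(\theta)+\varepsilon_i,\qquad i=1,\ldots,n,\qquad \theta\in\R^d,
\end{equation}
with known functions $f_i$ and centered errors of variances $\sigma^2/w_i$. The sum of squares may have many local minima. The classical way to avoid minimizing it is to correct a preliminary estimator $\theta_n^*$ once:
\begin{equation}\label{onestep}
\begin{gathered}
\theta_n^{**}=\theta_n^*+I_n(\theta_n^*)^{-1}\sum_{i=1}^n w_i\big(X_i-f_i(\theta_n^*)\big)\nabla f_i(\theta_n^*),\\
I_n(t)=\sum_{i=1}^n w_i\nabla f_i(t)\nabla f_i(t)^{\top}.
\end{gathered}
\end{equation}
For $d=1$, Linke \cite{L} gives general conditions under which such one-step weighted $M$-estimators are asymptotically as accurate as least squares. This moves the computational difficulty into $\theta_n^*$. In the examples of \cite{L}, which include
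\begin{equation}\label{two}
f_i(\theta)=\sqrt{1+a_i\theta}\qquad\mbox{and}\qquad f_i(\theta)=\frac{a_i}{1+b_i\theta},
\end{equation}
$\theta_n^*$ comes from an algebraic device special to the model.

Which models have a preliminary estimator that is easy to compute and has the parametric rate, whatever the design and the dimension? We answer this for regression functions that, like both functions in (\ref{two}), are monotone functions of a linear form in $\theta$. An arbitrary design need not identify $\theta$, so we measure accuracy by $|\widehat f-f(\theta)|$. Here $f=(f_1,\ldots,f_n)$, $\widehat f$ is the vector of fitted values, and $|\cdot|$ is the Euclidean norm. The {\it rate} is this error divided by $\sqrt n$.

{\bf 1.2.} A monotone function $\varphi$ on an interval $I$ is {\it quasisymmetric} with constant $D\ge2$ if
\begin{equation}\label{qs}
|\varphi(y)-\varphi(x)|\le D\,\Big|\varphi\Big(\frac{x+y}{2}\Big)-\varphi(x)\Big|\qquad\mbox{for all } x,y\in I.
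\end{equation}
Thus each half of an interval carries at least a fixed share of the increment. This is the condition of Beurling and Ahlfors \cite{BA}, and it turns out to decide our question.

Under (\ref{qs}) we construct in polynomial time an estimator with error $O_p(\sigma d^{C})$, where $C$ depends only on $D$. The bound involves neither $n$ nor the design. No derivative of $\varphi$ is used, and the errors only need a bounded matrix of second moments.

If (\ref{qs}) fails for every $D$, the worst-case rate over designs and bounded rescalings of $\varphi$ drops to $n^{-1/4}$, up to powers of $d$ and logarithms. For uncorrelated errors no estimator does better, already when $d=3$. For independent normal errors least squares does better, but no polynomial-time estimator does, provided Learning With Errors is hard and $d$ may grow like a small power of $n$. No intermediate exponent occurs. Theorem \ref{t5} is the precise statement.

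The two models in (\ref{two}) lie on opposite sides. In the multiparameter square root model, an asymptotically optimal estimator can be computed under a purely local condition. In the multiparameter Michaelis--Menten model, under the hardness assumption, the loss caused by not knowing the right weights in advance cannot be removed in polynomial time.

{\bf 1.3.} The history of one-step estimation is surveyed in \cite{L}. Explicit estimators for (\ref{two}) are due to Savinkina and Sakhanenko \cite{SS} and to Linke and Sakhanenko \cite{LS}. Linke and Borisov \cite{LB1,LB2} construct preliminary estimators for wider classes of models, under conditions on the regressors.

For a monotone link, the equation $\sum_i(X_i-f_i(t))b_i=0$ defines the minimizer of a convex function, the matching loss of \cite{AHW}. Kakade, Kalai, Kanade and Shamir \cite{KKKS} obtain the rate $n^{-1/4}$ with a constant depending on the Lipschitz constant of the link and on the norms of $b_i$ and $\theta$. Juditsky and Nemirovski \cite{JN} obtain $n^{-1/2}$ under a strong monotonicity condition. Our Theorem \ref{t2} is close in spirit to \cite{KKKS} and to the cutting-plane algorithms for noisy halfspaces and generalized linear models in \cite{Co,CKMY}. We need it to show that the exponent $1/4$ is exact.

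A gap between a fast statistical rate and a slow polynomial-time rate was established for sparse linear regression in \cite{ZWJ}, for sparse estimators and under a complexity assumption. Closest to our lower bound are the quadratic gaps in sample size for halfspaces with random label noise \cite{DDKWZ} and for regression with oblivious contamination \cite{DGKLP}. They are proved for restricted classes of algorithms, such as statistical query algorithms. Lattice assumptions have been used for periodic links \cite{SZB}, following \cite{BRST}, and for misspecified models \cite{DKR}. Here the link is an arbitrary monotone function violating (\ref{qs}), and the model is correctly specified.

We borrow several devices. Rounding to a randomly shifted grid is used as in \cite{ILPS}. Converting bounded variables into nearly normal ones follows an idea of Ma and Wu \cite{MW}. The proof of Theorem \ref{t6}(a) combines a positivity property of rational models, of the kind used in \cite{HMR}, with cutting planes for a nonconvex problem, as in \cite{LV}.

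{\bf 1.4.} In \S2 we define the estimators and state the upper bounds, the lower bounds and the dichotomy. In \S3 we treat power regression and fractional-linear regression. The proofs are in \S4. We have not tried to optimize the powers of $d$.

\section{Main results}

{\bf 2.1.} The upper bounds use two assumptions.

$({\bf R}_1).$ In (\ref{model}), $\theta$ belongs to a known compact convex polytope $\Theta\subset\R^d$ with nonempty interior, and $f_i(t)=\varphi_i(\ip{b_i}{t})$. The vectors $b_i\neq0$ are known, and $\varphi_i$ is a known continuous nondecreasing function on the interval $\ip{b_i}{\Theta}$.

$({\bf R}_2).$ For a known $\sigma>0$ and all $g\in\R^n$, we have $\E\ip{g}{\varepsilon}^2\le\sigma^2|g|^2$.

A decreasing link is handled by changing the sign of $b_i$. A polytope with empty interior is handled by passing to its affine hull. Observations with constant $f_i$ may be discarded.

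In statements about running time, $\Theta$, $b_i$ and $\sigma$ are rational, and $\varphi_i$ and a primitive $\Phi_i$ of it can be evaluated to any number of digits in polynomial time. The length of the input includes the lengths of the integer parts of $X_i$ and $\max_\Theta|f_i|$.

For a convex body $K\subset\Theta$ put
$$
r_i(K)=\osc_{t\in K}\ip{b_i}{t},\qquad o_i(K)=\osc_K f_i,\qquad V(K)=\Big(\sum_{i=1}^n o_i(K)^2\Big)^{1/2},
$$
where $\osc=\max-\min$. Let $\Lambda=8d^2$. A {\it frame} of $K$ consists of a center $c$ and vectors $v_1,\ldots,v_d$ such that $c\pm v_j\in K$ and every element of $K-K$ equals $\sum_j\lambda_jv_j$ with $\sum_j|\lambda_j|\le\Lambda$. Frames exist by John's theorem.

Given $K$, a frame of $K$, weights $h_i\ge0$ and a mesh $\mu>0$, one {\it step} is defined as follows. Draw new independent variables $U_1,\ldots,U_d$, uniform on $[0,1]$, and define $z\in\R^d$ by
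\begin{equation}\label{round}
\ip{z}{v_j}=\mu\Big\lfloor \mu^{-1}\sum_{i=1}^n h_iX_i\ip{b_i}{v_j}+U_j\Big\rfloor,\qquad j=1,\ldots,d.
\end{equation}
Then replace $K$ by
\begin{equation}\label{step}
K'=\{t\in K: G(t)\le G_0\},\qquad G(t)=\sum_{i=1}^n h_i\Phi_i(\ip{b_i}{t})-\ip{z}{t},
\end{equation}
where $G_0-\min_KG\in[2\Lambda\mu,3\Lambda\mu]$. The function $G$ is convex. Apart from the rounding, $\nabla G(t)=0$ is the weighted $M$-equation $\sum_ih_i(X_i-f_i(t))b_i=0$.

We start from $K=\Theta$ and repeat the step. In Theorem \ref{t1}, $h_i$ is essentially the slope $o_i(K)/r_i(K)$ of the secant of $\varphi_i$ over the current set.

\begin{theor}\label{t1}
Let $(R_1)$ and $(R_2)$ hold, and let all $\varphi_i$ be quasisymmetric with a known constant $D$. There is a randomized estimator $\theta_n^*\in\Theta$, computable in polynomial time for fixed $D$, such that
$$
\P\big(|f(\theta_n^*)-f(\theta)|>x\big)\le C(D)\,d^{\,6+2\log_2D}\,\frac{\sigma}{x}\qquad\mbox{for all } x>0.
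$$
\end{theor}

\begin{theor}\label{t2}
Let $(R_1)$ and $(R_2)$ hold with $\sigma\ge1$ and $|f_i|\le1$. Suppose that, for a known integer $L\ge1$, each $\varphi_i$ increases by at most $1/n$ on every interval of length $2^{-L}r_i(\Theta)$. For each $\delta\in(0,1)$ there is a randomized estimator $\theta_n^*\in\Theta$ such that, with probability at least $1-\delta$,
$$
\tfrac12|f(\theta_n^*)-f(\theta)|^2\le\sum_{i=1}^n|f_i(\theta_n^*)-f_i(\theta)|\le Cd^8L\sigma\sqrt n/\delta.
$$
The constant $C$ is absolute. The time is polynomial in the length of the input, $L$ and $\log(1/\delta)$.
\end{theor}

{\bf 2.2.} Fix a nonconstant monotone function $\varphi$ on an interval $I$, not necessarily continuous. A {\it window} of $\varphi$ is a function
$$
\psi(u)=\alpha\,\varphi\big(x+u(y-x)\big)+\alpha_0,\qquad 0\le u\le1,
$$
with $x,y\in I$ and $|\psi|\le1$. It is a piece of $\varphi$ written in other units. Let ${\cal M}_{n,d}(\varphi)$ consist of the models (\ref{model}) in which $f_i(\theta)=\psi(\ip{b_i}{\theta})$ for one known window $\psi$, and
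$$
b_i\in\Z^d\cap[-n,n]^d,\qquad \theta\in n^{-1}\Z^d\cap[-1,1]^d,\qquad 0\le\ip{b_i}{\theta}\le1.
$$
The grid lets us describe an arbitrary link by a finite table. It only strengthens the lower bounds. In these bounds an estimator may output any vector $\widehat f\in\R^n$.

\begin{theor}\label{t3}
Suppose that $\varphi$ is not quasisymmetric. For all large $n$ there are a window and a design in ${\cal M}_{n,3}(\varphi)$, and a law of $\varepsilon$ with zero mean and identity covariance matrix, such that every estimator, randomized or not, satisfies
$$
\max_\theta\P\big(|\widehat f-f(\theta)|^2>\sqrt n/50\big)\ge2/3.
$$
\end{theor}

The errors in Theorem \ref{t3} are dependent. For independent normal errors there is no statistical obstacle, as the following standard bound shows.

\begin{predl}\label{p1}
Let $f_i(t)=\varphi_i(\ip{b_i}{t})$ with arbitrary monotone $\varphi_i$, and let the errors be independent ${\cal N}(0,1)$. A least squares estimator $\widetilde\theta_n$ over any set containing $\theta$ satisfies
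$\P(|f(\widetilde\theta_n)-f(\theta)|>x)\le C\sqrt{d\log2n}/x$.
\end{predl}

The obstacle is then computational. We use the Learning With Errors assumption in the following form. Let $q=q(m)\ge m$ be a prime and $s\in\Z^m$. One observes pairs
\begin{equation}\label{lwe}
(A,B),\qquad A\ \mbox{uniform on }\Z_q^m,\qquad B=\ip{A}{s}+e\bmod q,
\end{equation}
with the same $s$ and with new independent $A$ and $e$ in each pair. The coordinates of $s$ and the variables $e$ are independent ${\cal N}(0,m)$ variables rounded to the nearest integer.

$({\bf L}).$ If $q$ is polynomially bounded and $C$ is a constant, then no sequence of randomized Boolean circuits of polynomial size finds $s$ from such pairs with probability at least $m^{-C}$ for all large $m$.

By \cite{Re} and \cite[Lemma 2]{ACPS}, $(L)$ holds unless quantum circuits of polynomial size can approximate the length of the shortest vector of every lattice within some polynomial factor.

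A {\it polynomial estimator} is a sequence of randomized Boolean circuits of size polynomial in $n$ and $d$, whose inputs are the design and binary digits of the observations. The circuits may depend on the window in an arbitrary way.

\begin{theor}\label{t4}
Assume $(L)$ and suppose that $\varphi$ is not quasisymmetric. Fix an integer $k\ge10$ and put $d=m^2$, $n=m^{4k-10}$. For every polynomial estimator and infinitely many $m$, there is a model in ${\cal M}_{n,d}(\varphi)$ with independent ${\cal N}(0,1)$ errors in which
$$
\P\big(|\widehat f-f(\theta)|^2>\sqrt n/d^{8}\big)>1/2.
$$
\end{theor}

{\bf 2.3.} Call $\gamma$ an {\it attainable exponent} if some estimator and some constant $C$ satisfy
$$
\P\big(n^{-1/2}|\widehat f-f(\theta)|\le Cd^Cn^{-\gamma}\big)\ge3/4
$$
for all $n,d$, all models in ${\cal M}_{n,d}(\varphi)$ and all admitted laws of the errors. Our main result is the following.

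\begin{theor}\label{t5}
Let $\varphi$ be a nonconstant monotone function on an interval. Consider either of two settings:

{\rm(a)} all estimators are allowed, and all error laws with zero mean and identity covariance matrix are admitted;

{\rm(b)} only polynomial estimators are allowed, the errors are independent ${\cal N}(0,1)$, and $(L)$ holds.

In each setting the supremum of the attainable exponents equals $1/2$ if $\varphi$ is quasisymmetric, and $1/4$ otherwise.
\end{theor}

\begin{rem}
In the worst case, then, independence and normality of the errors do not improve the exponent available in polynomial time. The lower bounds concern unfavorable designs and windows that change with $n$. Such uniformity is what makes the question nontrivial: every link with a continuous positive derivative is quasisymmetric on a fixed compact interval. Theorem \ref{t6} below shows, for one model, exactly how the loss grows with the interval.
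\end{rem}

\section{Applications to regression problems}

{\bf 3.1.} We first locate some familiar links.

\begin{ex}
For $p>0$ the function $|u|^p\,{\rm sign}\,u$ is quasisymmetric on $\R$. Indeed, the ratio of the two increments in (\ref{qs}) is homogeneous of degree zero in $(x,y)$ and extends continuously to the unit circle. A bounded nonconstant monotone function on an unbounded interval is never quasisymmetric, as one sees by sending $x$ to infinity. This covers $1/(1+u)$ on $[0,\infty)$ and the logistic and probit links. The functions $e^u$ and $\max(u,0)$ on $\R$ and $\log(1+u)$ on $[0,\infty)$ also violate (\ref{qs}). In particular, for $(1+u)^p$ on $[0,\infty)$ the exponent in Theorem \ref{t5} is $1/2$ when $p>0$ and $1/4$ when $p<0$.
\end{ex}

Now let $f_i(t)=(1+\ip{a_i}{t})^p$ with a fixed rational $p>0$, and let $\Theta$ be a polytope on which all $1+\ip{a_i}{t}\ge0$. Let the errors be centered and uncorrelated, with variances $\sigma^2/w_i$, where $\sigma$ is fixed and $\sigma,w_i$ are known. The dimension and the design may depend on $n$. Apply Theorem \ref{t1} to the observations $\sqrt{w_i}X_i$ to obtain $\theta_n^*$, and let $\alpha_p$ be the exponent of $d$ in that theorem.

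\begin{cor}\label{c1}
Suppose that $I_n=I_n(\theta)$ is nonsingular, all $1+\ip{a_i}{\theta}>0$, and
$$
d^{2\alpha_p}\rho_n\to0,\qquad\mbox{where}\quad\rho_n=\max_{i\le n}\frac{|I_n^{-1/2}a_i|}{1+\ip{a_i}{\theta}}.
$$
Then the estimator {\rm(\ref{onestep})} is defined with probability tending to $1$, and
$$
\Big|I_n^{1/2}(\theta_n^{**}-\theta)-I_n^{-1/2}\sum_{i=1}^nw_i\varepsilon_i\nabla f_i(\theta)\Big|\stackrel{p}{\to}0.
$$
\end{cor}

For independent normal errors the subtracted vector has the law ${\cal N}(0,\sigma^2{\rm Id})$, so $\theta_n^{**}$ is asymptotically optimal. The condition involves only the point $\theta$: each quantity $1+\ip{a_i}{\theta}$ must have a small relative standard error. In Example 1 of \cite{L}, where $d=1$, $a_i>0$ and $\theta>0$ is fixed, it follows from $I_n\to\infty$ alone.

{\bf 3.2.} Consider the general fractional-linear model
\begin{equation}\label{frac}
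f_i(t)=\frac{a_{i0}+\ip{a_i}{t}}{\ell_i(t)},\qquad \ell_i(t)=b_{i0}+\ip{b_i}{t},
\end{equation}
with rational coefficients. It need not be of the form $(R_1)$. Suppose we know rational $R$ and $\kappa$ such that $|\theta|\le R$ and $1\le\ell_i(\theta)\le\kappa$ for all $i$.

\begin{theor}\label{t6}
Let the errors be independent ${\cal N}(0,1)$.

{\rm(a)} There is a polynomial-time estimator $\theta_n^*$ such that, for every design,
$$
\E|f(\theta_n^*)-f(\theta)|^2\le C\,\frac{(1+\kappa)^2}{4\kappa}\,d\log(2n\kappa),
$$
with an absolute constant $C$. Least squares under the stated constraints has risk at most $Cd\log(2n\kappa)$.

{\rm(b)} Under $(L)$, for any $\delta>0$ and $C$, no polynomial-time estimator has risk at most $C\kappa^{1-\delta}(d\log(2n\kappa))^C$ in all such models. This remains true within the Michaelis--Menten models $f_i(t)=a/(1+\ip{b_i}{t})$, $b_i\in\Z^d$.
\end{theor}

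\begin{rem}
The factor $(1+\kappa)^2/(4\kappa)$ appears in the proof of Proposition 3 of \cite{L}. There it bounds the increase in variance caused by weights that are wrong by a factor of at most $\kappa$. By (b), in growing dimension and under $(L)$, no polynomial-time procedure reduces the power of $\kappa$ in this loss, however many times it updates the weights.
\end{rem}

\section{Proofs}

{\bf 4.1.} We begin with Theorems \ref{t1} and \ref{t2}. All choices within the stated tolerances, including the decision to stop, are made by fixed rules. These rules use only the known data of the model and the rounded sums (\ref{round}) computed so far.

The {\it ideal run} is the run with the same variables $U_j$ and with $X$ replaced by $f(\theta)$. Say that a step of the ideal run is {\it spoiled} if, with the weights, frame and mesh of that step, (\ref{round}) gives different values for $X$ and for $f(\theta)$. The actual and ideal runs coincide until the first spoiled step.

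The weights, frame and mesh of an ideal step depend only on the uniform variables of the earlier steps, and so are independent of $\varepsilon$. For uniform $U$ we have $\P(\lfloor a+U\rfloor\ne\lfloor a'+U\rfloor)\le|a-a'|$. Also $|\ip{b_i}{v_j}|\le r_i(K)$. Hence $(R_2)$ gives, conditionally on the earlier uniform variables,
\begin{equation}\label{spoil}
\P(\mbox{the step is spoiled})\le\frac{d\sigma}{\mu}\Big(\sum_{i=1}^nh_i^2r_i(K)^2\Big)^{1/2}.
\end{equation}

For a given step put
$$
F(t)=\sum_{i=1}^nh_i\int_{\ip{b_i}{\theta}}^{\ip{b_i}{t}}\big(\varphi_i(u)-f_i(\theta)\big)\,du.
$$
Every term is nonnegative, and $F(\theta)=0$. We write $r_i,o_i$ for the quantities of $K$, and $r_i',o_i'$ for those of $K'$.

\begin{lem}\label{l1}
Consider an ideal step with $\theta\in K$. Then $K'\supset\{t\in K:F(t)\le\Lambda\mu\}$, and in particular $\theta\in K'$. If $c'$ is the center of a frame of $K'$, there are intervals $J_i\subset\ip{b_i}{K'}$ of lengths $r_i'/(2\Lambda)$ such that
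\begin{equation}\label{key}
\sum_{i=1}^nh_ir_i'\Big(|f_i(c')-f_i(\theta)|+\osc_{J_i}\varphi_i\Big)\le16d\Lambda^2\mu.
\end{equation}
\end{lem}

\begin{proof}
The function $G-F$ is affine, with gradient $\sum_ih_if_i(\theta)b_i-z$. By (\ref{round}), the product of this gradient with each $v_j$ is at most $\mu$ in absolute value. Therefore $\osc_K(G-F)\le\Lambda\mu$. Since $\min_KF=0$, it follows that $|G(t)-\min_KG-F(t)|\le\Lambda\mu$ on $K$. This proves the inclusion, and also that $F\le4\Lambda\mu$ on $K'$.

Let $v_j'$ be the vectors of the frame of $K'$. Fix $i$, put $y=\ip{b_i}{c'}$ and $l=r_i'/(2\Lambda)$, and suppose that $y\ge\ip{b_i}{\theta}$; the other case is symmetric. As $r_i'\le\Lambda\max_j|\ip{b_i}{v_j'}|$, one of the points $t=c'\pm v_j'$ satisfies $\ip{b_i}{t}\ge y+2l$. Take $J_i=[y,y+l]$. Integrating over $[y+l,y+2l]$ only, we find that the $i$th term of $F(t)$ is at least
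$$
h_il\big(\varphi_i(y+l)-f_i(\theta)\big)=h_il\big(|f_i(c')-f_i(\theta)|+\osc_{J_i}\varphi_i\big).
$$
The sum of $F$ over the $2d$ points $c'\pm v_j'$ is at most $8d\Lambda\mu$. This gives (\ref{key}).
\end{proof}

The next lemma is a well-known consequence of (\ref{qs}).

\begin{lem}\label{l2}
Let $\varphi$ satisfy {\rm(\ref{qs})}, let $\beta=\log_2D$, and let $J'\subset J$ be compact intervals whose lengths have ratio $\tau>0$. Then $\osc_{J'}\varphi\ge(2D)^{-1}\tau^\beta\osc_J\varphi$. There is also $\tau_0=\tau_0(D)>0$ such that $\osc_{J'}\varphi\le\frac14\osc_J\varphi$ whenever $\tau\le\tau_0$.
\end{lem}

\begin{proof}
Halving an interval multiplies the oscillation by a factor between $1/D$ and $1-1/D$. Write $J=[a,b]$ and $J'=[x,x']$. The intervals $[x,b]$ and $[a,x']$ cover $J$, and each shares an endpoint with $J'$. One of them carries at least half of $\osc_J\varphi$. After $\lceil\log_2(1/\tau)\rceil$ halvings toward the common endpoint it lies in $J'$, which gives the lower bound.

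For the upper bound choose $j$ with $(1-1/D)^j\le1/4$ and put $\tau_0=2^{-j-1}$. The longer of the two intervals still contains $J'$ after $j$ such halvings.
\end{proof}

\begin{proof}[Proof of the bound in Theorem \ref{t1}]
Put $\Gamma=256Dd\Lambda^2(2\Lambda)^\beta/\tau_0$. At a step with $V=V(K)$ choose the weights and the mesh so that
\begin{equation}\label{choice}
h_ir_i\ge o_i,\qquad\sum_{i=1}^nh_i^2r_i^2\le4V^2,\qquad \frac{V^2}{2\Gamma}\le\mu\le\frac{V^2}{\Gamma}.
\end{equation}
Stop if $V\le\sigma/2$, continue if $V>\sigma$, and do either in between. In any case stop after a fixed number $T\ge\log_2(V(\Theta)/\sigma)$ of steps. Output a point of the last set.

We claim that every ideal step halves $V$. By Lemma \ref{l2}, the indices with $r_i'\le\tau_0r_i$ contribute at most $V^2/16$ to $V(K')^2$. For the other indices,
$$
h_ir_i'\ge\tau_0o_i\ge\tau_0o_i',\qquad \osc_{J_i}\varphi_i\ge(2D)^{-1}(2\Lambda)^{-\beta}o_i'.
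$$
By (\ref{key}) they contribute at most $\Gamma\mu/8\le V^2/8$. Thus $V(K')\le V/2$.

The theorem is trivial for $x<\sigma$, so let $x\ge\sigma$. Let $K_0=\Theta,K_1,\ldots$ be the ideal sets, and let $j^*$ be the first index with $V(K_{j^*})\le x$. It exists by the claim. If none of the first $j^*$ steps is spoiled, the actual run reaches $K_{j^*}$. The later sets are contained in $K_{j^*}$, whatever happens afterwards. Hence both $\theta_n^*$ and $\theta$ lie in $K_{j^*}$, and $|f(\theta_n^*)-f(\theta)|\le x$. By (\ref{spoil}), (\ref{choice}) and the claim, the opposite event has probability at most
$$
\E\sum_{j<j^*}\frac{4\Gamma d\sigma}{V(K_j)}\le\frac{8\Gamma d\sigma}{x}=C(D)\,d^{6+2\beta}\,\frac{\sigma}{x}.\qedhere
$$
\end{proof}

\begin{proof}[Proof of the bound in Theorem \ref{t2}]
Put $\underline r_i=2^{-L}r_i(\Theta)$ and $T=dL+1$. Make at most $T$ steps, with
$$
1\le h_i\max(r_i,\underline r_i)\le2,\qquad\mu=2Td\sigma\lceil\sqrt n\rceil/\delta.
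$$
After a step, stop if $\min_ir_i'/r_i\ge1/(2d)$, continue if this minimum is less than $1/(4d)$, and do either in between. Output the center $c'$ of a frame of the last set. By (\ref{spoil}), with probability at least $1-\delta$ no step is spoiled. So it suffices to study the ideal run.

On the set $\theta+2^{-L}(\Theta-\theta)$ we have $F\le\sum_ih_i\underline r_i/n\le2\le\Lambda\mu$. By Lemma \ref{l1} this set lies in all the ideal sets. Their volumes are therefore at least $2^{-dL}\vol\Theta$.

If $r_i'\le r_i/(2d)$ for some $i$, then $\vol K'\le\frac12\vol K$. Indeed, let $S$ be the largest $(d-1)$-volume of a section of $K$ orthogonal to $b_i$. The two cones over this section give $\vol K\ge Sr_i/(d|b_i|)$, whereas $\vol K'\le Sr_i'/|b_i|$.

The volume cannot be halved $T$ times. Hence the last step has $r_i'\ge r_i/(4d)$ for all $i$. In this step $h_ir_i'\ge1/(4d)$ whenever $r_i\ge\underline r_i$. For the remaining indices $|f_i(c')-f_i(\theta)|\le1/n$. By (\ref{key}),
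$$
\sum_{i=1}^n|f_i(c')-f_i(\theta)|\le64d^2\Lambda^2\mu+1\le Cd^8L\sigma\sqrt n/\delta.\qedhere
$$
\end{proof}

{\it Running time.} We use the following facts from \cite[Chapter 4]{GLS}. Let a convex body be given by an approximate membership test, an inscribed ball and a circumscribed ball. Then one can minimize a convex function over it to a prescribed number of digits in polynomial time. One can also find in polynomial time an ellipsoid inside it whose dilation by $(d+1)\sqrt d$ about its center contains it. Conjugate semiaxes of this ellipsoid form a frame with $4d^2$ in place of $\Lambda$.

Each of our sets is the intersection of $\Theta$ with polynomially many sets (\ref{step}). If $t^*$ minimizes $G$ on $K$, convexity gives $G\le G_0-\Lambda\mu$ on $t^*+\eta(K-t^*)$, where $\eta=\min(1,\Lambda\mu/\osc_KG)$. Moreover,
$$
\osc_KG\le\Lambda\mu+\sum_ih_ir_i\max_\Theta|X_i-f_i|.
$$
So $\log(1/\eta)$ is bounded by one polynomial for all steps, and every set contains a computable ball whose radius has polynomially bounded logarithm. Consequently the widths can be found with small relative error, and frames, weights, meshes and levels can be taken of polynomial length. In (\ref{choice}) it is enough to know $o_i$ within $\sigma/(10\sqrt n)$. This is possible because $\varphi_i$ is H\"older continuous by Lemma \ref{l2}. Finally, keeping polynomially many digits of $X_i$ and $U_j$ changes only the constants in our bounds. This completes the proofs of Theorems \ref{t1} and \ref{t2}.\hfill$\square$

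\medskip
{\bf 4.2.} The lower bounds use the failure of (\ref{qs}) only through the next lemma.

\begin{lem}\label{l3}
If $\varphi$ is not quasisymmetric, then for each $n\ge2$ it has a nonincreasing window with $\psi(0)=1$, $\psi(1)=0$ and $\psi(1/n)\le n^{-2}$.
\end{lem}

\begin{proof}
Otherwise, removing the fraction $1/n$ from either end of any compact subinterval of $I$ leaves at least the share $n^{-2}$ of the oscillation of $\varphi$. Do this $n$ times at the same end. Since $(1-1/n)^n<1/2$, we obtain (\ref{qs}) with $D=n^{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Take the window of Lemma \ref{l3}. Put $N=\lfloor\sqrt n\rfloor$ and $k=\lfloor N/12\rfloor$. Use each design vector $(j^2,-2j,1)$, $1\le j\le N$, exactly $k$ times, and let the remaining $b_i$ be zero. Put $\theta_l=(1,l,l^2)/n$ for $1\le l\le N$. The linear form on the $j$th block equals $(j-l)^2/n$. Thus, on the first $Nk$ coordinates, $f(\theta_l)$ is within distance $1/n$ of the indicator of the $l$th block. Its other coordinates do not depend on $l$.

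Let $l_0,\ldots,l_3$ be independent and uniform on $\{1,\ldots,N\}$. The blocks are disjoint, so for large $n$
$$
{\rm Var}\,\ip{g}{f(\theta_{l_1})}\le(2k/N+2/n^2)|g|^2\le|g|^2/3.
$$
Hence there is an independent centered normal vector $\xi$ such that
$$
\varepsilon=\sum_{j=1}^3\big(f(\theta_{l_j})-\E f(\theta_{l_j})\big)+\xi
$$
has identity covariance matrix. Give the parameter the random value $\theta_{l_0}$. Then $X$ is a symmetric function of $l_0,\ldots,l_3$.

These four indices are distinct with probability at least $1-6/N$. In that case the vectors $f(\theta_{l_j})$ are more than $\sqrt k$ apart, and $\widehat f$ is within $\sqrt k/2$ of at most one of them. By symmetry,
$$
\P\big(|\widehat f-f(\theta_{l_0})|^2\le k/4\big)\le1/4+6/N.
$$
For large $n$ the right side is at most $1/3$, and $k/4\ge\sqrt n/50$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Let $Z_y\ge0$ be the supremum of $\ip{\varepsilon}{\Delta}$ over the vectors $\Delta=f(t)-f(\theta)$ with $|\Delta|\le y$. Round the coordinates of $\Delta$ down to multiples of $y/n$. This moves $\Delta$ by at most $y/\sqrt n$. By monotonicity, the result is determined by the position of $t$ relative to at most $n(2n+1)$ hyperplanes. So there are at most $(7n^2)^d$ results, and
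$$
\E Z_y\le2y\sqrt{2d\log(7n^2)}+y.
$$
For least squares $|\Delta|^2\le2\ip{\varepsilon}{\Delta}$, so $y/2<|\Delta|\le y$ implies $Z_y\ge y^2/8$. Apply Markov's inequality and sum over $y=2x,4x,\ldots$.
\end{proof}

{\bf 4.3.} We turn to the computational bound. The idea is to write the regression function as a Fourier sum. A pair (\ref{lwe}) simulates one random frequency, unless that frequency lies in a small exceptional set. The omission of the exceptional frequencies cannot be detected from $n$ observations.

Fix $k\ge10$ and put
$$
M=m^k,\qquad n=M^4/m^{10},\qquad\lambda=m^{-2},\qquad{\cal W}=\Z^2\cap[-m^2M,m^2M]^2.
$$
Let $\nu_M$ be the law of the difference of two independent variables uniform on $\{0,\ldots,M-1\}$. Its largest atom is $\nu_M(0)=1/M$. Let $x=(x',x'')\in\Z^m\times\Z^m$ have independent coordinates with law $\nu_M$. For $s\in\Z^m$ with $0<|s|_1\le m^2$, where $|\cdot|_1$ is the sum of the absolute values of the coordinates, put
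$$
u(x)=(\ip{s}{x'},\ip{s}{x''})\in{\cal W}.
$$

\begin{lem}\label{l4}
Assume $(L)$. For each $m$ let $g:{\cal W}\to[0,1]$ satisfy $g(0)=1$ and $g(w)\le1/(1+|w|^2)$. Let $x_1,\ldots,x_n$ be independent copies of $x$, let $f_i=\lambda g(u(x_i))$, and let $X_i=f_i+\varepsilon_i$ with independent ${\cal N}(0,1)$ errors. No sequence of randomized circuits of polynomial size with inputs $(x_i,X_i)_{i\le n}$ satisfies
\begin{equation}\label{toogood}
\P\big(|\widehat f-f|^2\le M^2/m^{21}\big)\ge1/2
\end{equation}
for all large $m$ and all $s$ with $0<|s|_1\le m^2$.
\end{lem}

\begin{proof}
Suppose such circuits exist. Choose a prime $q\in(2m^2M,4m^2M]$. Distinct points of ${\cal W}$ are then distinct modulo $q$. We shall find $s$ from the pairs (\ref{lwe}). The condition $0<|s|_1\le m^2$ holds with probability tending to $1$, and we fix such an $s$. Throughout, $m$ is large.

{\it Step 1: good frequencies.} Put $H=\lceil q/m^3\rceil$. Let $\xi\in\Z^m$ have independent coordinates with law $\nu_H$, independently of $x$. For $\omega\in\Z_q^2$ let $\pi_\omega$ be the law of $\omega_1x_1'+\omega_2x_1''+\xi_1$ modulo $q$; in Steps 1 and 2 subscripts denote coordinates. Call $\omega$ {\it good} if $q\max_a\pi_\omega(a)\le1+1/m$.

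The Fourier transforms $\widehat\nu_M$ and $\widehat\nu_H$ on $\Z_q$ are nonnegative, and their averages are $1/M$ and $1/H$. By Fourier inversion,
$$
q\pi_\omega(a)\le1+\sum_{j=1}^{q-1}\widehat\nu_M(j\omega_1)\,\widehat\nu_M(j\omega_2)\,\widehat\nu_H(j).
$$
As $q$ is prime, the average of the last sum over $\omega$ is at most $q/(HM^2)\le m^3/M^2$. By Markov's inequality, the fraction of frequencies that are not good is at most
$$
\zeta:=m^4/M^2.
$$
Note that $n\zeta^2=m^{-2}$.

{\it Step 2: one design point.} Draw $\omega$ uniformly. If it is not good, draw $x$ from its law and put $Y_w=0$ for all $w\in{\cal W}$.

If $\omega$ is good, read new pairs (\ref{lwe}) until one is accepted, accepting $(A,B)$ with probability $\frac13\prod_{j=1}^m q\pi_\omega(A_j)\le1$. Each trial succeeds with probability $1/3$. The accepted $A$ has the law $\pi_\omega^{\otimes m}$ and is independent of its error $e$. For each $j$, draw $(x_j',x_j'',\xi_j)$ from its conditional law given $\omega_1x_j'+\omega_2x_j''+\xi_j=A_j\bmod q$. Given $\omega$, the variables $x,\xi,e$ are then independent and have their original laws. Moreover,
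$$
B=\ip{\omega}{u(x)}+\ip{s}{\xi}+e\bmod q.
$$
Put $Y_w=\cos\big(2\pi(B-\ip{\omega}{w})/q\big)$. Since $\xi$ and $e$ are symmetric,
$$
\E(Y_w\mid x,\omega)=\chi\cos\frac{2\pi\ip{\omega}{u(x)-w}}{q},\qquad\chi=\E\cos\frac{2\pi(\ip{s}{\xi}+e)}{q}.
$$
We have $\chi\in[1/2,1]$, because $|\ip{s}{\xi}|\le q/m$ and $e/q\to0$ in probability.

In both cases $x$ has the same law, so it is independent of $\omega$. The average of the cosine over all $\omega\in\Z_q^2$ is ${\bf 1}\{u(x)=w\}$. Therefore
$$
\big|\E(Y_w\mid x)-\chi{\bf 1}\{u(x)=w\}\big|\le\zeta.
$$
The number $\chi$ depends on $s$. We guess it once for the whole reduction, drawing $\widehat\chi$ uniformly from the multiples of $M^{-2}$ in $[1/2,1]$. With probability at least $M^{-2}$ we have $|\widehat\chi-\chi|\le M^{-2}$. Fix such a value. Then
\begin{equation}\label{indic}
\big|\E(Y_w\mid x)/\widehat\chi-{\bf 1}\{u(x)=w\}\big|\le4\zeta\qquad\mbox{for all }x,w.
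\end{equation}

{\it Step 3: the response.} Let $p_a$ be the density of ${\cal N}(a,1)$ conditioned on $[-m,m]$. For $0\le a\le\lambda$ we have $e^{-2am}\le p_a/p_0\le e^{2am}$, and so $|p_a-p_0|\le3am\,p_0$. Since $\sum_wg(w)=O(\log M)$,
\begin{equation}\label{small}
\sum_{w\in{\cal W}}|p_{\lambda g(w)}-p_0|\le p_0/2.
\end{equation}
Hence
$$
p_0+\widehat\chi^{\,-1}\sum_{w\in{\cal W}}Y_w\big(p_{\lambda g(w)}-p_0\big)
$$
is a probability density. Draw the response from it. By (\ref{indic}) and (\ref{small}), the density of the response given $x$ alone differs from $p_{\lambda g(u(x))}$ by at most $2\zeta p_0\le4\zeta p_{\lambda g(u(x))}$. The chi-square divergence between these densities, and hence the Kullback--Leibler divergence, is at most $16\zeta^2$.

Repeat Steps 2 and 3 independently $n$ times. The total divergence is at most $16n\zeta^2\to0$. Removing the conditioning on $[-m,m]$ changes the law of the sample by an exponentially small amount. By Pinsker's inequality, the sample produced is within $o(1)$ in total variation of the sample in the lemma, uniformly in $s$.

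The construction has polynomial size. The discrete laws are supported on sets of polynomial size, coordinate by coordinate. Allowing only $m$ trials in Step 2 costs probability at most $n(2/3)^m$. The values of $g$ are stored with polynomially many digits. The distribution function in Step 3 can then be computed accurately enough to generate all the digits read by the estimator, with exponentially small error in total variation.

{\it Step 4: recovery of $s$.} At a cost of $o(1)$ in probability, we may suppose that the sample has exactly the law in the lemma. Put
$$
S=\{i:u(x_i)=0\},\qquad\widehat S=\{i:\widehat f_i>3\lambda/4\}.
$$
The variable $\ip{s}{x'}$ is the difference of two independent copies of a variable with at most $m^2M$ values. Thus $\P(\ip{s}{x'}=0)\ge1/(m^2M)$. The binomial variable $|S|$ therefore has mean at least $M^2/m^{14}$, and $|S|\ge M^2/(2m^{14})$ with probability tending to $1$.

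We have $f_i=\lambda$ on $S$ and $f_i\le\lambda/2$ off $S$. On the event in (\ref{toogood}),
$$
|S\triangle\widehat S|\le16\lambda^{-2}|\widehat f-f|^2\le16M^2/m^{17}.
$$
So with probability at least $1/2-o(1)$ the uniform laws on $S$ and $\widehat S$ are within $32/m^3$ in total variation. Draw $m-1$ independent uniform indices from $\widehat S$. On that event they can be coupled to agree with $m-1$ independent uniform indices from $S$, except with probability $32/m^2$.

The indices drawn from $S$ are distinct with probability $1-o(1)$. Given that they are distinct, their vectors $x_i'$ are independent, each with the law of $x'$ conditioned on $\ip{s}{x'}=0$. In a subspace of codimension at least $2$, some two coordinates are determined by the others. Such a subspace therefore has probability at most $M^{-2}$, and conditional probability at most $m^2/M$. It follows that the $m-1$ vectors are linearly independent with probability at least $1-m^3/M$.

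Altogether, with probability at least $1/2-o(1)$ the vectors drawn from $\widehat S$ span $s^\perp$. Linear algebra then gives a primitive integer vector proportional to $s$, and $s$ is one of $2m^2$ multiples of it. Guess one. The overall probability of finding $s$ is at least $1/(6m^2M^2)$, which contradicts $(L)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Identify $\R^d$ with the $m\times m$ matrices and put
\begin{equation}\label{design}
b_i=x_i'x_i'^{\top}+x_i''x_i''^{\top},\qquad\mbox{so that}\quad\ip{b_i}{ss^{\top}}=|u(x_i)|^2\le2m^4M^2\le n.
\end{equation}
Take $\theta=ss^\top/n$ and the window $\lambda\psi$, with $\psi$ from Lemma \ref{l3}. For every value of $(x_i)$ this model belongs to ${\cal M}_{n,d}(\varphi)$. The function $g(w)=\psi(|w|^2/n)$ satisfies the conditions of Lemma \ref{l4}, and $M^2/m^{21}=\sqrt n/d^8$. If the theorem failed, averaging over the design would give (\ref{toogood}) for all large $m$.
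\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
No exponent above $1/2$ is attainable. To see this, take $d=1$, $b_1=1$, the other $b_i$ zero, and a window with $\psi(0)=1$, $\psi(1)=0$. An error tending to zero would distinguish ${\cal N}(0,1)$ from ${\cal N}(1,1)$ by one observation with both error probabilities at most $1/4$. This is impossible, as the total variation distance is less than $1/2$.

If $\varphi$ is not quasisymmetric, exponents above $1/4$ are excluded in (a) by Theorem \ref{t3}. They are excluded in (b) by Theorem \ref{t4}, since $d=n^{1/(2k-5)}$ and $k$ is arbitrary.

It remains to construct polynomial estimators valid for all errors in (a). Changing signs if necessary, assume that $\psi$ is nondecreasing. Let $\widetilde\psi$ be the piecewise linear function with nodes $j/n$ whose values at the nodes are those of $\psi(u)+u/n$, rounded to rationals within $1/(4n^2)$. Rounding multiplies the increment over each cell by a factor in $[1/2,3/2]$. The function $\widetilde\psi$ is increasing, is described by a table of polynomial length, and is within $2/n$ of $\psi$ at the nodes. Thus the observations follow the model with link $\widetilde\psi$ on the polytope
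$$
\Theta=\{t\in[-1,1]^d:0\le\ip{b_i}{t}\le1\mbox{ for all }i\},
$$
with errors satisfying $(R_2)$ for $\sigma=3$. We output $\widehat f_i=\widetilde\psi(\ip{b_i}{\theta_n^*})$.

The function $\widetilde\psi$ is bounded by $3$ and is $4n$-Lipschitz. After division by $3$, Theorem \ref{t2} applies with $L=O(\log2n)$. So every $\gamma<1/4$ is attainable.

If $\varphi$ is quasisymmetric with constant $D$, so is $\psi(u)+u/n$. Then $\widetilde\psi$ is quasisymmetric with a constant depending only on $D$. Indeed, on an interval of length at most $8/n$ its slopes are comparable. For a longer interval $J$, each half of $J$ contains a run of cells of length at least $|J|/4$, while $J$ lies in a run of cells of length at most $5|J|/4$. Lemma \ref{l2} compares the increments over these runs. Theorem \ref{t1} now shows that $\gamma=1/2$ is attainable.
\end{proof}

{\bf 4.4.} It remains to prove the statements of \S3.

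\begin{proof}[Proof of Corollary \ref{c1}]
Use the coordinate $y=I_n^{1/2}(t-\theta)$, with values $y^*$ and $y^{**}$ at the two estimators. Put
$$
e_i=\sqrt{w_i}\,I_n^{-1/2}\nabla f_i(\theta),\qquad v_i=\frac{I_n^{-1/2}a_i}{1+\ip{a_i}{\theta}},\qquad\xi_i=\sqrt{w_i}\,\varepsilon_i.
$$
Then $\sum_ie_ie_i^\top={\rm Id}$ and $|v_i|\le\rho_n$. Choose $R_n$ with $R_n/d^{\alpha_p}\to\infty$ and $\rho_nR_n^2\to0$. Uniformly in $i$ and $|y|\le R_n$,
\begin{gather*}
\sqrt{w_i}\big(f_i(t)-f_i(\theta)\big)=\ip{e_i}{y}\big(1+O(\rho_nR_n)\big),\\
\sqrt{w_i}\,I_n^{-1/2}\nabla f_i(t)=e_i(1+\ip{v_i}{y})^{p-1}.
\end{gather*}
Hence $\sum_iw_i(f_i(t)-f_i(\theta))^2>R_n^2/4$ when $|y|=R_n$. Each term is nondecreasing along rays from $\theta$, so the same holds at the points of $\Theta$ with $|y|\ge R_n$. By Theorem \ref{t1}, $\P(|y^*|\le R_n)\to1$.

On this event (\ref{onestep}) reads
$$
y^{**}=y^*+A_1^{-1}\big(Z+r(y^*)-A_2y^*\big),
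$$
where $A_1$ and $A_2$ differ from ${\rm Id}$ by $O(\rho_nR_n)$ in operator norm, $Z=\sum_i\xi_ie_i$, and $r(y)=\sum_i\xi_ie_i\big((1+\ip{v_i}{y})^{p-1}-1\big)$. The errors are uncorrelated, so the Euclidean norm of the tensor $\sum_i\xi_ie_i\otimes v_i^{\otimes j}$ has mean at most $\sigma\sqrt d\,\rho_n^j$ for each $j\ge0$. The binomial series gives
$$
\E\sup_{|y|\le R_n}|r(y)|\le\sigma\sqrt d\sum_{j\ge1}\Big|\binom{p-1}{j}\Big|(\rho_nR_n)^j=O(\sqrt d\,\rho_nR_n).
$$
Thus $|y^{**}-Z|=O_p(\rho_nR_n^2+\sqrt d\,\rho_nR_n)=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
(a) Products and quotients of vectors are taken coordinatewise. Put
$$
\Theta'=\{t:|t|\le R+1,\ 1/2\le\ell_i(t)\le2\kappa\mbox{ for all }i\},\qquad\Delta(t)=f(\theta)-f(t).
$$
Let $W$ be the supremum of $|\ip{\varepsilon}{y}|/|y|$ over the nonzero vectors $y=\Delta(t)$ and $y=\ell(\theta)\Delta(t)$ with $t\in\Theta'$. We first show that
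\begin{equation}\label{W}
\E W^2\le Cd\log(2n\kappa).
\end{equation}

The vector $\ell(t)\Delta(t)$ is linear in $t-\theta$. So each $y$ lies in $E/\ell(t)$, where $E$ is one of two fixed subspaces of dimension at most $d$. The set $\ell(\Theta')$ lies in an affine subspace of dimension at most $d$ and has diameter at most $2\kappa$ in the maximum norm. It therefore has a $1/(2n)$-net of at most $(1+8n\kappa)^d$ points. Replacing $\ell(t)$ by the nearest point of the net moves $y$ by at most $|y|/n$. Hence
$$
W\le2\max_\Pi|\Pi\varepsilon|+|\varepsilon|/n,
$$
where $\Pi$ runs over at most $2(1+8n\kappa)^d$ fixed orthogonal projections of rank at most $d$. Since $\E\exp(|\Pi\varepsilon|^2/4)\le2^{d/2}$, we get (\ref{W}). Least squares satisfies $|\Delta|\le2W$, which proves the assertion about it.

Rounding the observations within $1/n$ raises $W$ by at most $1$, so we may take them rational. Consider the weighted score
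$$
\Psi(t)=\sum_{i=1}^n\big(X_i-f_i(t)\big)\big(a_i-f_i(t)b_i\big).
$$
From (\ref{frac}), $\ip{a_i-f_i(t)b_i}{\theta-t}=\ell_i(\theta)\Delta_i(t)$. Put ${\cal K}=(1+\kappa)^2/(4\kappa)$. The Kantorovich inequality states that
$$
|\Delta|^2\,|\ell(\theta)\Delta|^2\le{\cal K}\Big(\sum_i\ell_i(\theta)\Delta_i^2\Big)^2.
$$
Consequently, for $t\in\Theta'$,
$$
\ip{\Psi(t)}{\theta-t}=\sum_i\ell_i(\theta)\Delta_i(\Delta_i+\varepsilon_i)\ge|\ell(\theta)\Delta|\big({\cal K}^{-1/2}|\Delta|-W\big).
$$
Call $t\in\Theta'$ {\it accurate} if $|\Delta(t)|\le\sqrt{\cal K}(W+1)$. At every other point of $\Theta'$ we have $\ip{\Psi(t)}{\theta-t}>1$.

From the input compute a rational $r\in(0,1]$ of polynomial length with $r\max_i|b_i|\le1/2$ and $r\sup_{\Theta'}|\Psi|\le1/2$. The ball ${\cal B}$ of radius $r$ about $\theta$ lies in $\Theta'$. Run the central-cut ellipsoid method \cite[Chapter 3]{GLS} from the ball $|t|\le R+1$. At a center $t\notin\Theta'$, cut with a violated constraint. At a center $t\in\Theta'$, stop if $\Psi(t)=0$, and otherwise keep the half-space $\{t':\ip{\Psi(t)}{t'-t}\ge0\}$.

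Until an accurate center occurs, every cut retains ${\cal B}$ and the method does not stop. But after polynomially many cuts the ellipsoid has smaller volume than ${\cal B}$. So one of the centers, say $t$, is accurate. Let $\theta_n^*$ have the least residual sum of squares among the centers in $\Theta'$. Then
$$
|\Delta(\theta_n^*)|^2-2W|\Delta(\theta_n^*)|\le|\Delta(t)|^2+2W|\Delta(t)|.
$$
Hence $|\Delta(\theta_n^*)|\le\sqrt{\cal K}(W+1)+2W$, and (\ref{W}) completes the proof of (a).

(b) Take the design (\ref{design}) with $\theta=ss^\top$, $a=\lambda$, $R=m^4$ and $\kappa=1+2m^4M^2$. This is the model of Lemma \ref{l4} with $g(w)=1/(1+|w|^2)$. If $k$ is large enough in terms of $\delta$ and $C$, then
$$
C\kappa^{1-\delta}\big(d\log(2n\kappa)\big)^C\le M^2/(2m^{21})
$$
for all large $m$. By Markov's inequality, an estimator with this risk would satisfy (\ref{toogood}), contrary to Lemma \ref{l4}.
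\end{proof}

\end{document}
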